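\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal H^{PD}}
\newcommand{\SPD}{\mathcal H^{SPD}}
\newcommand{\one}{\mathbf 1}

\title{Secret and Plausibly Deniable Communication\\ between Increasing Differences and Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver who acts on a secret message has plausible deniability if her action could have been a best response to her baseline information. Cheng, Kim and Tam (2026) study this requirement for single-crossing preferences and leave stronger restrictions open. With $n$ states, we treat every closed restriction between increasing differences and single crossing that leaves private the weight of gains relative to losses. A deniable communication that is best for all receivers exists for every prior and baseline if and only if the restriction is increasing differences up to two fixed weightings of the states, one for gains and one for losses. We construct it explicitly. Under ordinary increasing differences, it refines each message that shifts beliefs in one direction into roundings of the prior to nested grids. Adding secrecy is free when the baseline is rich. For any baseline, it costs at most the payoff stakes times the probability of the $n-1$ likeliest baseline messages.
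\end{abstract}

\newpage
\section{Introduction}

How good an alibi is depends on what the investigator knows. A trader who sells after a private tip may point to some piece of public bad news. Her explanation succeeds if a trader with preferences that the investigator considers possible would have sold on that news alone. What can safely be told to her therefore depends on what is publicly known about her preferences.

\citet{ckt}, henceforth CKT, formalize this problem. A sender correlates his message with a receiver's baseline information. The message must be independent of the state (\emph{secrecy}), and each action it induces must be rationalizable from the baseline alone (\emph{plausible deniability}). Their observer knows only the receiver's default action and that her utility is single crossing. They show that one deniable communication is then best for all such receivers, and that it reveals a cutoff after each baseline message with monotone likelihood. They expect tractability to be lost when the observer knows more, for instance that utility has increasing differences, and they leave optimal communication under such restrictions as an open question.

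There is a real obstacle. Under single crossing, each baseline message has a unique finest deniable refinement, so Blackwell's theorem identifies the optimum. Under increasing differences there can be many finest refinements, none a garbling of another. It is then unclear whether a sender who does not know the receiver's utility has any best choice.

This paper determines exactly when he does. We consider all \emph{admissible} restrictions: those that lie between increasing differences and single crossing, are closed, and leave private how heavily the receiver weighs gains against losses. Our main result, Theorem~\ref{thm:main}, is that a greatest deniable communication exists for every prior and every baseline if and only if the restriction is \emph{weighted increasing differences}. This means that the returns to a higher action become increasing once gains are divided by one fixed function of the state and losses by another. The family contains increasing differences and has single crossing as a limit.

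For each restriction in the family, we construct the greatest communication by a greedy procedure with at most $n$ steps per baseline message, where $n$ is the number of states (Theorem~\ref{thm:greatest}). Under increasing differences it is easy to describe. After bad baseline news, the sender names a grid of states, and the receiver's posterior is the prior \emph{rounded down} to that grid. The grids he uses are nested. The cutoffs of CKT appear as a limiting case.

Natural restrictions fall on both sides of the characterization. Suppose returns are increasing up to an unknown state-dependent marginal utility. If the observer can bound the ratio of marginal utilities in \emph{adjacent} states, a greatest deniable communication always exists. If the same bound, greater than one, applies to \emph{all pairs} of states and $n\ge4$, it can fail to exist.

Secrecy changes these conclusions little unless the baseline is coarse (Theorem~\ref{thm:secrecy}). It is free when the baseline is \emph{rich}, for example when each baseline message carries an irrelevant label with $n$ equally likely values. For an arbitrary baseline, it costs at most the payoff stakes times the total probability of the $n-1$ likeliest baseline messages. Weighted increasing differences is also necessary and sufficient for a greatest \emph{secret} and deniable communication to exist for all priors and rich baselines, and for one to exist up to this error for all priors and baselines. Some such qualification is needed: with two baseline messages, an exactly greatest one need not exist even under increasing differences (Proposition~\ref{prop:coarse}).

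\medskip
Section~\ref{sec:model} sets out the model. Section~\ref{sec:PD} solves the problem under plausible deniability. Section~\ref{sec:secrecy} adds secrecy and states the characterization. Section~\ref{sec:discussion} discusses its limits, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\subsection{Related Literature}

The model is that of CKT with a general restriction on utility. Other notions of deniability appear in \citet{antic} and \citet{chassang}. Secrecy goes back to \citet{shannon}, and \citet{strack} and \citet{he} study information design under related independence constraints. \citet{cfg} characterize the experiments that can be conveyed secretly using side information. They show that secrecy may prevent a sender from withholding information, which matters here because deniability requires withholding. The exact part of Theorem~\ref{thm:secrecy} is an application of their Theorem~1. The approximate part uses the Shapley--Folkman argument \citep{starr}.

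Describing preferences by a class of incremental returns follows \citet{athey}, who, like \citet{lehmann}, compare given experiments in monotone decision problems. Here the class determines both the comparison and the feasible set, and we ask for which classes that set has a greatest element.

Several ingredients of the construction have precedents. The distributions stochastically dominated by a given one form the polytope of \citet{stanley}, and \citet{yang} characterize the extreme points of such sets in general. Mixtures indexed by nested sets appear, for the convex order, in the sunset coupling of \citet{bj}. Under ordinary increasing differences our decomposition is its first-order analogue. Our optimality proof follows the logic of the extension of \citet{lovasz}, applied to concavification \citep{kg}. To our knowledge, the simultaneous optimality of the decomposition for all receivers, its weighted form, and the converse are new.

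\section{The Model}\label{sec:model}

\subsection{Setup}

The states are $\Omega=\{1,\dots,n\}$ with $n\ge2$, and the prior $\mu$ has full support. The receiver chooses from a finite ordered set $A$ that contains a default action $a_0$ and at least one action on each side of it. She observes a message from a public \emph{baseline} $f:\Omega\to\Delta(X)$, where $X$ is finite. Message $x$ has probability $p_x>0$ and induces the posterior $\nu_x$. The sender chooses a finite set $Y$ and a \emph{joint structure} $h:\Omega\to\Delta(X\times Y)$ with $X$-marginal $f$. A pair in its support induces the posterior $\nu_{x,y}$. The receiver knows $h$, and an outside observer does not.

\paragraph{Public knowledge about preferences}
The \emph{returns} of a utility $u:A\times\Omega\to\R$ are the vectors $r=u(a',\cdot)-u(a,\cdot)$ with $a'>a$. We write $r=r^+-r^-$ for the split into gains and losses. A return is \emph{single crossing} if $r_j\ge0$ implies $r_k\ge0$, and $r_j>0$ implies $r_k>0$, whenever $k>j$. Monotonicity is always weak, and products and quotients of vectors are taken state by state.

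\begin{definition}\label{def:admissible}
A set $R\subseteq\R^n$ of single-crossing returns is an \textbf{admissible restriction} if it is closed, contains all increasing vectors, and contains $sr^+-tr^-$ whenever $r\in R$ and $s,t>0$.
\end{definition}

The last requirement says that the observer does not know the rate at which the receiver trades gains against losses. The observer knows that $u$ belongs to
\[
\mathcal U=\{u:\text{ all returns of $u$ lie in $R$, and $a_0$ is uniquely optimal under }\mu\}.
\]
Throughout, $R$ is admissible. Let $R^*$ be the set of its elements that take both signs. These satisfy $r_1<0<r_n$.

The smallest admissible restriction is \emph{increasing differences}, where $R$ consists of the increasing vectors. Two other examples consist of the products $w\rho$ of an increasing vector $\rho$ and a positive vector $w$ of marginal utilities. For $\kappa\ge1$, the restriction $R^{\mathrm{adj}}_\kappa$ requires $w_j/w_k\le\kappa$ for adjacent states, and $R^{\mathrm{all}}_\kappa$ requires it for all pairs. Both equal increasing differences at $\kappa=1$. The union of either family over $\kappa$ is the set of all single-crossing returns, which is the case of CKT.

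\subsection{Secrecy and Plausible Deniability}

An action is \emph{rationalizable} at a belief if it is optimal there for some $u\in\mathcal U$.

\begin{definition}[CKT]
A joint structure satisfies \textbf{secrecy} if $y$ is independent of the state. It satisfies \textbf{plausible deniability} if, for each $(x,y)$ in its support, every action rationalizable at $\nu_{x,y}$ is rationalizable at $\nu_x$.
\end{definition}

Let $\PD$ be the set of plausibly deniable structures, and $\SPD$ the subset that also satisfies secrecy.

\subsection{Sender's Communication Problem}

For $\nu\in\R^n_+$, let $\phi_u(\nu)=\max_a\nu\cdot u(a,\cdot)$. The value of $h$ to the receiver is $V_u(h)=\mathbb E[\phi_u(\nu_{x,y})]$, and her \emph{stakes} are $\|u\|=\max_{a,a',k}|u(a,k)-u(a',k)|$. An element $h^*$ of a set $\mathcal H$ is \emph{$\delta$-greatest} if
\[
V_u(h^*)\ge V_u(h)-\delta\|u\|\qquad\text{for all }h\in\mathcal H\text{ and }u\in\mathcal U,
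\]
and \emph{greatest} if this holds with $\delta=0$. A greatest structure lets the sender serve the receiver optimally without knowing her utility.

\section{Plausible Deniability}\label{sec:PD}

\subsection{Characterization of Plausible Deniability}

Let $R_\mu=\{r\in R^*:\mu\cdot r=0\}$, and define the closed convex cones
\[
K^D=\{\nu\in\R^n_+:\nu\cdot r\le0\ \ \forall r\in R_\mu\},\qquad
K^I=\{\nu\in\R^n_+:\nu\cdot r\ge0\ \ \forall r\in R_\mu\}.
\]
Under increasing differences, the beliefs in $K^D$ are those first-order stochastically dominated by $\mu$, and the beliefs in $K^I$ are those that dominate $\mu$. Enlarging $R$ shrinks both cones, so $\mu$ is always the only belief in both. Call $x$ \emph{downward} if $\nu_x\in K^D$ and \emph{upward} if $\nu_x\in K^I$.

\begin{proposition}\label{prop:PD}
A joint structure satisfies plausible deniability if and only if every posterior following a downward message lies in $K^D$ and every posterior following an upward message lies in $K^I$.
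\end{proposition}

The problem thus separates across baseline messages. After a message that is neither downward nor upward, the sender can reveal the state. After a downward message, he must split $\nu_x$ into beliefs in $K^D$. This cone can have many more than $n$ extreme rays, so he must choose among splittings that cannot be refined further.

\subsection{Weighted Increasing Differences and Nested Grids}

\begin{definition}\label{def:WID}
An admissible restriction $R$ is \textbf{weighted increasing differences} if there are positive vectors $\alpha$ and $\beta$, with $\alpha$ decreasing and $\beta$ increasing, such that
\begin{enumerate}[(i)]
\item $r^+/\alpha-r^-/\beta$ is increasing for every $r\in R^*$; and
\item $R$ contains $\sigma^k=(-\beta_1,\dots,-\beta_{k-1},\alpha_k,\dots,\alpha_n)$ for $k=2,\dots,n$.
\end{enumerate}
\end{definition}

By (i), as the state rises, gains shrink no faster than $\alpha$ and losses grow no faster than $\beta$. By (ii), the observer cannot rule out returns that attain both bounds. Increasing differences has $\alpha=\beta=\one$, and $R^{\mathrm{adj}}_\kappa$ has $\alpha_k=\kappa^{-k}$ and $\beta_k=\kappa^k$.

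Fix such a restriction. For $k=1,\dots,n+1$, define
\[
L_k(\nu)=\sum_{j<k}\beta_j\nu_j,\qquad U_k(\nu)=\sum_{j\ge k}\alpha_j\nu_j,\qquad
\Phi_k(\nu)=L_k(\nu)U_k(\mu)-U_k(\nu)L_k(\mu).
\]
The inequality $\Phi_k(\nu)\ge0$ says that the weighted odds of a state below $k$ are at least as high as under the prior. A \emph{grid} is a set of states that contains state~$1$. A \emph{chain} is a family of distinct, nested grids.

\begin{lemma}\label{lem:grid}
Suppose $R$ is weighted increasing differences.
\begin{enumerate}[(i)]
\item For each grid $G$, there is a unique belief $v_G$ that vanishes outside $G$ and satisfies $\Phi_k(v_G)=0$ for all $k\in G$. Its support is $G$.
\item $K^D=\{\nu\in\R^n_+:\Phi_k(\nu)\ge0\text{ for all }k\}$, and this cone contains every $v_G$.
\item Every nonzero $\nu\in K^D$ has a unique representation $\nu=\sum_G\lambda_Gv_G$ with positive weights on a chain. To compute it, let $G$ be the support of $\nu$, set $\lambda_G=\min_{k\in G}\nu_k/v_G(k)$, subtract $\lambda_Gv_G$, and repeat with the remainder.
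\end{enumerate}
\end{lemma}

Under increasing differences, $v_G$ is obtained by moving the prior mass of each state to the nearest point of $G$ at or below it.

Define the \emph{nested-grid structure} $\overline h$ as follows. After a downward message $x$, take the representation of $\nu_x$, and in state $k$ announce $G$ with probability $\lambda_Gv_G(k)/\nu_x(k)$. The receiver's posterior is then $v_G$. After an upward message, do the same with the order of the states reversed and the roles of $\alpha$ and $\beta$ exchanged. After any other message, reveal the state.

\begin{theorem}\label{thm:greatest}
If $R$ is weighted increasing differences, then for every prior and every baseline, $\overline h$ is a greatest element of $\PD$. It induces at most $n$ posteriors after each baseline message.
\end{theorem}

\begin{example}\label{ex:running}
Let $n=3$, let $\mu$ be uniform, and let $R$ be increasing differences. The baseline has two messages, with $f(d|\cdot)=(0.7,0.5,0.3)$ and $f(i|\cdot)=(0.3,0.5,0.7)$.
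\end{example}

Here are three deniable decompositions of the likelihood of $d$:
\[
\begin{array}{ll}
\text{nested grids:}&(0.3,0.3,0.3)+(0.1,0.2,0)+(0.3,0,0),\\
\text{cutoffs of CKT:}&(0.3,0.3,0.3)+(0.2,0.2,0)+(0.2,0,0),\\
\text{non-nested grids:}&(0.1,0.1,0.1)+(0.2,0.4,0)+(0.4,0,0.2).
\end{array}
\]
The second is a garbling of the first. The third cannot be obtained by garbling $\overline h$, since in state~1 it rules out state~2 with probability $0.4$, against $0.3$. Nevertheless, every receiver with increasing differences weakly prefers the first.

For messages with monotone likelihood, the construction simplifies.

\begin{corollary}\label{cor:cutoff}
Suppose $R$ is weighted increasing differences and $f(x|\cdot)$ is decreasing. Then $x$ is downward, and each posterior that follows $x$ under $\overline h$ is proportional to
\[
\Big(\mu_1,\dots,\mu_{k-1},\ \sum_{j\ge k}\frac{\alpha_j}{\alpha_k}\mu_j,\ 0,\dots,0\Big)\qquad\text{for some }k.
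\]
\end{corollary}

Under increasing differences, this is the prior censored at $k$. Under $R^{\mathrm{adj}}_\kappa$ with $\kappa\to\infty$, it converges to the prior truncated at $k$, which is the posterior found by CKT.

\subsubsection{Sketch of the Proof of Theorem \ref{thm:greatest}}

Remove two points $i$ and $j$ from a grid $G$. A mixture of $v_{G\setminus i}$ and $v_{G\setminus j}$ turns out to equal a mixture of $v_G$ and $v_{G\setminus\{i,j\}}$. After a normalization that depends on where a return changes sign, its expectation under $v_G$ rises as the grid is refined. The nested pair therefore spreads out the expected return more than the non-nested pair does, and every receiver prefers it. These local comparisons make the value of the nested-grid splitting a concave function of $\nu_x$. Since that function lies above $\phi_u$, no other splitting can do better.

\section{Secrecy and Optimal Communication}\label{sec:secrecy}

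\subsection{The Cost of Secrecy}

Announcing the grid openly would violate secrecy, but the baseline message can be used to encode it. Let $\varepsilon(f)$ be the largest total probability of $n-1$ or fewer baseline messages.

\begin{theorem}\label{thm:secrecy}
Let $R$ be any admissible restriction, let $h\in\PD$, and let $\zeta$ be the random posterior that $h$ induces.
\begin{enumerate}[(i)]
\item If $\sum_\zeta\Pr(x\mid\zeta)\le1$ for every $x$, then some $\hat h\in\SPD$ induces the same joint distribution of the baseline message and the posterior.
\item For every baseline, some $\hat h\in\SPD$ satisfies $V_u(\hat h)\ge V_u(h)-\varepsilon(f)\|u\|$ for all $u$. It can be chosen so that $y$ is also independent of $x$.
\end{enumerate}
\end{theorem}

The proof uses only that the deniable posteriors after each message form a convex set. It therefore also applies under single crossing. Combined with Proposition~1 of CKT, it yields an $\varepsilon(f)$-greatest secret and deniable structure for every baseline in their model, however many non-monotone messages it has.

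Call a baseline \emph{rich} if no message carries more than $1/n$ of the total probability of the messages that induce the same posterior. Any baseline becomes rich when an independent uniform label with $n$ values is attached to it.

\begin{corollary}\label{cor:secret}
Suppose $R$ is weighted increasing differences. Then $\SPD$ has an $\varepsilon(f)$-greatest element. If $\overline h$ satisfies the condition in Theorem~\ref{thm:secrecy}(i), as it does for every rich baseline, then $\SPD$ has a greatest element with the same distribution of posteriors as $\overline h$.
\end{corollary}

\subsection{When Does a Greatest Communication Exist?}

We can now state the main result: no other admissible restriction has these properties.

\begin{theorem}\label{thm:main}
Fix the states, the actions, and an admissible restriction $R$. The following are equivalent.
\begin{enumerate}[(i)]
\item $R$ is weighted increasing differences.
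\item For every prior and every baseline, $\PD$ has a greatest element.
\item For every prior and every rich baseline, $\SPD$ has a greatest element.
\item For every prior and every baseline $f$, $\SPD$ has an $\varepsilon(f)$-greatest element.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:examples}
These statements hold for $R^{\mathrm{adj}}_\kappa$ for all $n$ and $\kappa\ge1$. They fail for $R^{\mathrm{all}}_\kappa$ whenever $n\ge4$ and $\kappa>1$.
\end{corollary}

\subsubsection{Sketch of the Proof of Theorem \ref{thm:main}}

Only the necessity of (i) remains. Consider a downward message that rules out all but the lowest state, the highest state, and one state $i$ between them. The deniable posteriors form a planar convex set. One receiver cares only about reaching its most pessimistic point, and another only about reaching a most optimistic point. A single splitting can serve both, whatever the message, only if two returns suffice to describe the deniability constraint on this set.

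We then send the prior probability of a fourth state $j$ to zero. In the limit, the lowest possible return in state $j$, after convexification, must be an affine function of the return in state $i$. Upward messages give the same conclusion for the highest possible return. Together with single crossing, this forces the extreme returns to be the steps $\sigma^k$ for a single pair of weights. A second limit of priors gives the monotonicity in Definition~\ref{def:WID}(i).

\section{Discussions}\label{sec:discussion}

\subsection{Coarse Baselines}

Under single crossing, CKT show that $\SPD$ has a greatest element whenever at most one baseline message has a non-monotone likelihood. That conclusion does not carry over to increasing differences, so richness cannot be dropped from Theorem~\ref{thm:main}(iii).

\begin{proposition}\label{prop:coarse}
In Example~\ref{ex:running}, $\SPD$ has no greatest element.
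\end{proposition}

With two baseline messages, secrecy ties what the sender says after bad news to what he says after good news. Receivers disagree about which of the two matters more. We do not characterize the exact frontier of $\SPD$ for such baselines.

\subsection{Modeling Assumptions}

\paragraph{What the observer knows}
A better-informed observer need not hurt the receiver. Tightening $R$ removes alibis, but it also removes receivers whose reactions would have exposed the sender. When all baseline likelihoods are monotone, the direction of each message does not depend on $R$. Tightening $R$ then enlarges $K^D$ and $K^I$, and hence both feasible sets. For other baselines, tightening $R$ can turn an unrestricted message into a downward or upward one.

\paragraph{Admissibility}
The converse uses all parts of Definition~\ref{def:admissible}. Single crossing itself is not closed, and enters as an increasing union of restrictions covered by Theorem~\ref{thm:greatest}. We make no claim about other non-closed restrictions, or about restrictions that exclude some increasing returns, such as publicly known ordinal preferences.

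\section{Conclusion}\label{sec:conclusion}

A sender can design a best deniable communication without knowing the receiver's utility under many restrictions besides single crossing. Among admissible restrictions, he can always do so exactly under weighted increasing differences, and nested grids then take the place of cutoffs. Secrecy adds no cost when the baseline is rich and little cost when each baseline message is unlikely. The exact tradeoff under coarse baselines remains open.

\appendix
\part*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

Let $e_k$ denote the $k$th unit vector. We repeatedly use a \emph{mirror symmetry}. Reversing the orders of states and actions replaces a return $r$ by $(-r_n,\dots,-r_1)$. This preserves admissibility and exchanges $K^D$ with $K^I$, and $\alpha$ with $\beta$, up to the reversal of indices.

\section{Proofs for Section \ref{sec:PD}}

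\subsection{Proof of Proposition \ref{prop:PD}}

\begin{lemma}\label{lem:test}
Let $r\in R$. If $\mu\cdot r<0$, there is $u\in\mathcal U$ with $\phi_u(\nu)=(\nu\cdot r)^+$ for which all actions above $a_0$ are optimal whenever $\nu\cdot r\ge0$. If $\mu\cdot r>0$, there is $u\in\mathcal U$ with $\phi_u(\nu)=(\nu\cdot r)^-$.
\end{lemma}

\begin{proof}
Suppose $\mu\cdot r<0$. Choose a positive increasing vector $w$ such that $r+w$ is increasing. Let $u(a,\cdot)$ equal $r$ above $a_0$, zero at $a_0$, and $-w$ below $a_0$. Its returns are among $0$, $r$, $w$ and $r+w$, all of which lie in $R$. The stated properties follow. The second case is the mirror image.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:PD}]
We claim that an action $a>a_0$ is rationalizable at a belief $\nu$ if and only if $\nu\notin K^D$.

If $\nu\notin K^D$, take $r\in R_\mu$ with $\nu\cdot r>0$ and scale its gains down slightly. Then $\mu\cdot r<0<\nu\cdot r$, and Lemma~\ref{lem:test} applies.

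Now let $\nu\in K^D$. Since $\mu_1\one-e_1\in R_\mu$, we have $\nu_1\ge\mu_1>0$. Suppose $a>a_0$ is optimal at $\nu$ for some $u\in\mathcal U$. Then $r=u(a,\cdot)-u(a_0,\cdot)$ satisfies $\mu\cdot r<0\le\nu\cdot r$. Single crossing gives $r_1<0$, so $\nu\cdot r^+\ge\nu\cdot r^->0$. With $s=(\mu\cdot r^-)/(\mu\cdot r^+)>1$, the return $sr^+-r^-$ lies in $R_\mu$ and has positive expectation under $\nu$. This contradicts $\nu\in K^D$.

By symmetry, $a<a_0$ is rationalizable at $\nu$ if and only if $\nu\notin K^I$. The default is always rationalizable, by the utility equal to $0$ at $a_0$ and $-1$ elsewhere. The proposition follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:grid}}

Associate with $\nu\in\R^n$ the planar path $z_k(\nu)=(L_k(\nu),U_k(\nu))$, $k=1,\dots,n+1$. It starts on the vertical axis, ends on the horizontal axis, and has steps
\[
z_{k+1}(\nu)-z_k(\nu)=\nu_kd_k,\qquad d_k=(\beta_k,-\alpha_k).
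\]
The equation $\Phi_k(\nu)=0$ says that $z_k(\nu)$ is a multiple of $z_k(\mu)$. It always holds for $k=1$ and $k=n+1$. The ratio $L_k(\mu)/U_k(\mu)$ increases strictly from $0$ to $\infty$.

For $m\in\Omega$, let $\chi_m(L,U)=L/\beta_m+U/\alpha_m$. This functional is positive on $\R^2_+\setminus\{0\}$. Monotonicity of the weights gives
\begin{equation}\label{eq:chi}
\chi_m(d_k)\le0\ \text{ for }k\le m,\qquad \chi_m(d_k)\ge0\ \text{ for }k\ge m.
\end{equation}

\medskip\noindent\textbf{Step 1: grid posteriors.}
Suppose $\nu\in\R^n$ vanishes outside $G$ and $\Phi_k(\nu)=0$ on $G$. Write $z_k(\nu)=w_kz_k(\mu)$ for $k\in G\cup\{n+1\}$. Consecutive points $k<k'$ of this set satisfy
\begin{equation}\label{eq:recursion}
w_{k'}z_{k'}(\mu)=w_kz_k(\mu)+\nu_kd_k .
\end{equation}
The vectors $z_{k'}(\mu)$ and $d_k$ are linearly independent, so $w_k$ determines $w_{k'}$ and $\nu_k$ linearly. If $w_k>0$, applying $\chi_k$ shows that $w_{k'}>0$. Then $\nu_k>0$, because the ratio $L/U$ rises strictly.

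Conversely, solve \eqref{eq:recursion} from $w_1=1$. The resulting path starts and ends on the two axes, so it is the path of the resulting vector $\nu$. Hence the solutions form a line spanned by a nonnegative vector with support $G$. This proves (i). Note that $v_\Omega=\mu$.

\medskip\noindent\textbf{Step 2: the chain representation.}
Let $K=\{\nu\in\R^n_+:\Phi_k(\nu)\ge0\text{ for all }k\}$. If $\nu_k=0$, then $z_k(\nu)=z_{k+1}(\nu)$, and so
\begin{equation}\label{eq:redundant}
\Phi_k(\nu)=\Phi_{k+1}(\nu)+\mu_k\big(\alpha_kL_k(\nu)+\beta_kU_k(\nu)\big).
\end{equation}
The last term is positive for nonzero $\nu\ge0$. This has two consequences.
\begin{enumerate}[(a)]
\item A vector $\nu\ge0$ lies in $K$ if $\Phi_k(\nu)\ge0$ on its support, by downward induction from $\Phi_{n+1}=0$. In particular, $v_G\in K$.
\item If $\nu\in K\setminus\{0\}$ and $\nu_k=0$, then $\Phi_k(\nu)>0$. Since $\Phi_1=0$, the support of $\nu$ is a grid.
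\end{enumerate}
Take $\nu\in K\setminus\{0\}$ with support $G$. The remainder $\nu-\lambda_Gv_G$ is nonnegative, has strictly smaller support, and has the same values of $\Phi_k$ as $\nu$ for $k\in G$. By (a) it lies in $K$. The procedure therefore ends within $n$ steps with a chain representation.

In any chain representation, the largest grid is the support of $\nu$. Some point of that grid lies in no smaller grid of the chain, so its weight must be the minimum ratio. Uniqueness follows by induction. This proves (iii) with $K$ in place of $K^D$.

\medskip\noindent\textbf{Step 3: finer grids raise expected returns.}

\begin{lemma}\label{lem:monotone}
For each $r\in R^*$, there is a positive vector $c$ such that $(r\cdot v_G)/(c\cdot v_G)$ is increasing in $G$ with respect to inclusion.
\end{lemma}

\begin{proof}
Let $m$ be the first state with $r_m>0$, and define $c$ by $c\cdot\nu=\chi_m(z_m(\nu))$. By Definition~\ref{def:WID}(i), $r^+/\alpha$ is increasing and vanishes below $m$, while $r^-/\beta$ is decreasing and vanishes from $m$ on. Hence $\nu\mapsto r\cdot\nu$ is a nonnegative combination of the functionals $U_k$ with $k\ge m$ and $-L_k$ with $k\le m$.

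Fix $j\in G\setminus\{1\}$. Let $v$ and $v'$ be the multiples of $v_G$ and $v_{G\setminus j}$ with $c\cdot v=c\cdot v'=1$. It suffices to show that
\begin{equation}\label{eq:tails}
L_k(v')\ge L_k(v)\ \text{ for }k\le m,\qquad U_k(v')\le U_k(v)\ \text{ for }k\ge m.
\end{equation}
Let $i$ be the point of $G$ preceding $j$. Put $\xi=z_j(v)$ and $\xi'=z_{j+1}(v)=\xi+v_jd_j$. By \eqref{eq:recursion}, there are $s,t>0$ such that
\[
z_k(v')=sz_k(v)\ \text{ for }k\le i,\qquad z_k(v')=tz_k(v)\ \text{ for }k>j.
\]
For $i<k\le j$, we have $z_k(v)=\xi$ and $z_k(v')=t\xi'$. Both $s\xi$ and $t\xi'$ lie on the line through $z_i(v')$ with direction $d_i$, and $\xi'$ has the larger ratio $L/U$. Hence $t\xi'=s\xi+\gamma d_i$ for some $\gamma>0$.

We claim that $t\le1\le s$. By \eqref{eq:chi}, $t\chi_i(\xi')=s\chi_i(\xi)$ and $\chi_i(\xi')\ge\chi_i(\xi)$, so $t\le s$. The normalization gives $s=1$ if $m\le i$, and $t=1$ if $m>j$. If $i<m\le j$, it gives $t\chi_m(\xi')=\chi_m(\xi)=1$. In that case \eqref{eq:chi} yields $\chi_m(\xi')\ge\chi_m(\xi)$ and $t\chi_m(\xi')\le s\chi_m(\xi)$, so again $t\le1\le s$.

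We now check \eqref{eq:tails}. For $k\le i$, the first inequality follows from $s\ge1$, and the second is needed only when $m\le i$, where $s=1$. For $k>j$, the second follows from $t\le1$, and the first is needed only when $m>j$, where $t=1$. Finally, let $i<k\le j$. The first coordinate of $t\xi'$ is at least that of $s\xi$, hence at least that of $\xi$. Its second coordinate is at most that of $\xi'$, hence at most that of $\xi$.
\end{proof}

\noindent\textbf{Step 4: $K^D=K$.}
Rescale the gains of $\sigma^k$ so that it lies in $R_\mu$. The resulting constraint is $\Phi_k\ge0$, so $K^D\subseteq K$. For $r\in R_\mu$, we have $r\cdot v_\Omega=0$, and Lemma~\ref{lem:monotone} gives $r\cdot v_G\le0$ for every grid. By Step~2, $K\subseteq K^D$. This proves (ii) and (iii). \qed

\subsection{Proof of Theorem \ref{thm:greatest}}

By Proposition~\ref{prop:PD} and Lemma~\ref{lem:grid}, $\overline h\in\PD$, and it uses at most $n$ posteriors per message. Full revelation is optimal after an unrestricted message, so by symmetry it suffices to treat downward messages. Fix $u\in\mathcal U$ and write $\phi=\phi_u$, which is positively homogeneous and subadditive. On $K^D$, define
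\[
F(\nu)=\sum_G\lambda_G\,\phi(v_G),
\]
using the chain representation of $\nu$, with $F(0)=0$. Then $F\ge\phi$. We show that $F$ is concave. Any splitting of $\nu_x$ into beliefs $\zeta\in K^D$ then satisfies $\mathbb E[\phi(\zeta)]\le\mathbb E[F(\zeta)]\le F(\nu_x)$, and $\overline h$ attains this bound.

\medskip\noindent\textbf{Step 1: a linear relation.}
Let $i$ and $j$ be distinct points of $G\setminus\{1\}$, and put $P=v_G$. Let $M$ be the multiple of $v_{G\setminus i}$ that agrees with $P$ at $j$. Let $N$ be the multiple of $v_{G\setminus j}$ that agrees with $P$ at $i$. The vector
\[
Q=M+N-P
\]
vanishes outside $G\setminus\{i,j\}$, and $\Phi_k(Q)=0$ on that grid. By Step~1 of the previous proof, $Q$ is a multiple of $v_{G\setminus\{i,j\}}$. The multiple is positive, because (b) gives $\Phi_i(Q)=\Phi_i(M)>0$ and $\Phi_i(v_{G\setminus\{i,j\}})>0$.

\medskip\noindent\textbf{Step 2: the nested pair is better.}
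We claim that
\begin{equation}\label{eq:square}
\phi(P)+\phi(Q)\ge\phi(M)+\phi(N).
\end{equation}
Choose an optimal action at each of $M$ and $N$, label them $a\le a'$, and let $r=u(a',\cdot)-u(a,\cdot)$. If $r$ does not take both signs, one action is optimal at both vectors. The right side of \eqref{eq:square} then equals $\phi(M+N)=\phi(P+Q)$, and subadditivity gives the claim.

Otherwise, take $c$ from Lemma~\ref{lem:monotone}. Represent each of the four vectors $\nu$ by a mass $c\cdot\nu$ at the point $(r\cdot\nu)/(c\cdot\nu)$ of the real line. The pairs $\{P,Q\}$ and $\{M,N\}$ have equal total mass and equal mean. By the lemma, the points of $M$ and $N$ lie between those of $Q$ and $P$. Convexity of the positive part gives
\[
(r\cdot P)^++(r\cdot Q)^+\ge(r\cdot M)^++(r\cdot N)^+.
\]
Add $u(a,\cdot)\cdot(P+Q)=u(a,\cdot)\cdot(M+N)$ to both sides. The right side becomes $\phi(M)+\phi(N)$, and the left side is at most $\phi(P)+\phi(Q)$.

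\medskip\noindent\textbf{Step 3: concavity.}
A maximal chain has one grid of each size $1,\dots,n$. Its posteriors have strictly nested supports, so they are linearly independent. Call the cone that they generate a \emph{cell}. The cells are closed and cover $K^D$, and $F$ is linear on each, so $F$ is continuous. By uniqueness of the representation, $\nu$ lies in a cell if and only if the cell's chain contains the chain of $\nu$.

Suppose the chain of $\nu$ has at least $n-1$ grids. Then $\nu$ lies in one or two cells, and these cover a neighborhood of $\nu$ in $K^D$. With one cell, $F$ is linear near $\nu$. With two, the chain of $\nu$ skips from some $G$ to $G\setminus\{i,j\}$, and the two cells add the generators $M$ and $N$, respectively. Let $F_M$ and $F_N$ be the linear functions that equal $F$ on these cells. They agree on the common generators, which include $P$ and $Q$. By \eqref{eq:square},
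\[
F_M(N)=\phi(P)+\phi(Q)-\phi(M)\ge\phi(N)=F_N(N),
\]
and likewise $F_N(M)\ge F_M(M)$. Thus $F=\min\{F_M,F_N\}$ on both cells, and $F$ is concave near $\nu$.

All other points lie in finitely many subspaces of dimension at most $n-2$. Along a segment in $K^D$ that avoids them, $F$ is locally concave and hence concave. Since $K^D$ is convex and $n$-dimensional, every segment in it is a limit of such segments. By continuity, $F$ is concave on $K^D$. \qed

\subsection{Proof of Corollary \ref{cor:cutoff}}

Suppose $\nu\ge0$ is nonzero and $q=\nu/\mu$ is decreasing. If $r\in R_\mu$ first becomes positive at $m$, then $\nu\cdot r\le q_m\,\mu\cdot r=0$. Hence $\nu\in K^D$. Its support is some $G=\{1,\dots,k\}$. The displayed vector has the same $L_j$ and $U_j$ as $\mu$ for $j\le k$, so it is proportional to $v_G$. Its $k$th entry is at least $\mu_k$, so the minimum ratio is attained at $k$. The remainder again has a decreasing ratio to $\mu$, and induction completes the proof. \qed

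\section{Proofs for Section \ref{sec:secrecy}}

\subsection{Proofs of Theorem \ref{thm:secrecy} and Corollary \ref{cor:secret}}

\begin{proof}[Proof of Theorem \ref{thm:secrecy}]
\textbf{(i)} Theorem~1 of \citet{cfg} states the following for finitely valued random variables $\zeta$ and $x$. There is a finitely valued $y$, independent of $\zeta$ and such that $(x,y)$ determines $\zeta$, if and only if $\sum_\zeta\Pr(x\mid\zeta)\le1$ for all $x$.

Take such a $y$ and, given $(\zeta,x,y)$, draw the state from the belief $\zeta$. Under $h$, the state also has distribution $\zeta$ given $(\zeta,x)$, so the joint distribution of the state and $x$ is unchanged. Since $y$ is independent of $\zeta$, it is independent of the state. The posterior after $(x,y)$ is $\zeta$, so plausible deniability is preserved.

\medskip\noindent\textbf{(ii)} Let $\pi_x$ be the distribution of $\zeta$ given $x$, with finite support $Z_x$. The family $(\pi_x)_x$ belongs to the polytope
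\[
\Pi=\Big\{(\theta_x)_{x\in X}:\ \theta_x\in\Delta(Z_x),\ \ \sum_xp_x\sum_{\zeta\in Z_x}\theta_x(\zeta)\,\zeta=\mu\Big\}.
\]
Write it as a convex combination $\sum_yg(y)\theta^y$ of vertices of $\Pi$. Apart from nonnegativity, $\Pi$ is defined by $|X|+n$ equations, one of which is implied by the others. A vertex therefore has at most $|X|+n-1$ positive coordinates. So for each $y$, the distribution $\theta^y_x$ is a point mass for all but at most $n-1$ messages $x$.

Let $b_{x,y}=\sum_\zeta\theta^y_x(\zeta)\zeta$, and define $\hat h$ by
\[
\mu_k\,\hat h(x,y|k)=g(y)\,p_x\,b_{x,y}(k).
\]
Summing over $y$ gives $p_x\nu_x(k)$, so the baseline is $f$. Summing over $x$ gives $g(y)\mu_k$, which is secrecy. Summing over $k$ gives $g(y)p_x$, so $y$ is independent of $x$. The posterior $b_{x,y}$ lies in the convex hull of $Z_x$, so Proposition~\ref{prop:PD} gives plausible deniability. Finally,
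\[
V_u(h)-V_u(\hat h)=\sum_yg(y)\sum_xp_x\Big[\sum_\zeta\theta^y_x(\zeta)\phi_u(\zeta)-\phi_u(b_{x,y})\Big].
\]
Each bracket is at most $\|u\|$, and is zero when $\theta^y_x$ is a point mass.
\end{proof}

\begin{lemma}\label{lem:rich}
Let the baseline be rich.
\begin{enumerate}[(i)]
\item Suppose $h\in\PD$ induces at most $n$ posteriors after each message, and splits messages with the same baseline posterior in the same way. Then it satisfies the condition in Theorem~\ref{thm:secrecy}(i).
\item For each $h\in\PD$ and $u\in\mathcal U$, some $\hat h\in\SPD$ has $V_u(\hat h)\ge V_u(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), richness gives $\Pr(x\mid\zeta)\le1/n$, and for each $x$ at most $n$ of these terms are positive. For (ii), group the messages by their baseline posterior. In each group, take the splitting used by $h$ that is best for $u$. Re-optimizing its weights subject to the same mean is a linear program with $n$ equations, so at most $n$ of its posteriors are needed. Use the resulting splitting for the whole group, and apply (i).
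\end{proof}

Corollary~\ref{cor:secret} follows by applying Theorem~\ref{thm:secrecy} and Lemma~\ref{lem:rich}(i) to $\overline h$, since $\SPD\subseteq\PD$.

\subsection{Proof of Theorem \ref{thm:main}}

Statement (i) implies the others by Theorem~\ref{thm:greatest} and Corollary~\ref{cor:secret}. Assume one of (ii)--(iv). Each is preserved by the mirror symmetry. Call the states $2,\dots,n-1$ \emph{interior}. Steps 3 and 4 below are needed only when $n\ge4$.

\medskip\noindent\textbf{Step 1: normalized returns.}
The set $\Sigma=\{r\in R:r_1=-1,\ r_n=1\}$ is compact. It is closed, so suppose that the losses are unbounded along a sequence in $\Sigma$. Rescale gains and losses to have norm one and pass to a limit. The limit lies in $R$, has first entry zero, and has a negative entry. This contradicts single crossing. Gains are bounded by symmetry.

For any belief $\mu$ with $\mu_1,\mu_n>0$, not necessarily of full support, let
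\[
T_\mu(r)=\frac{\mu\cdot r^-}{\mu\cdot r^+}\,r^+-r^-,\qquad
\Sigma_\mu=T_\mu(\Sigma)=\{r\in R^*:r_1=-1,\ \mu\cdot r=0\}.
\]
The map $(\mu,r)\mapsto T_\mu(r)$ is continuous for such $\mu$ and $r\in\Sigma$. For a full-support prior, $K^D$ is the set of $\nu\ge0$ with $\nu\cdot r\le0$ for all $r\in\Sigma_\mu$.

\medskip\noindent\textbf{Step 2: a common optimal splitting.}
Fix a full-support prior and a belief $\nu\in K^D$ other than $\mu$. We claim that there is a Borel distribution $\pi$ on beliefs in $K^D$, with mean $\nu$, such that
\begin{equation}\label{eq:common}
\int(\zeta\cdot r)^+\,d\pi\ge\int(\zeta\cdot r)^+\,d\pi'\quad\text{and}\quad
\int(\zeta\cdot r)^-\,d\pi\ge\int(\zeta\cdot r)^-\,d\pi'
\end{equation}
for every increasing $r$ and every finite splitting $\pi'$ of $\nu$ in $K^D$.

Take a two-message baseline in which a message $x$, of probability $p>0$, induces $\nu$. Split each message into $m\ge n$ equally likely copies. The resulting baseline $f^m$ is rich, and $\varepsilon(f^m)\le n/m$. Any of (ii)--(iv), together with Lemma~\ref{lem:rich}(ii), gives an $(n/m)$-greatest element $h^m$ of $\PD$ for this baseline.

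Let $\pi^m$ be the distribution of the posterior under $h^m$, conditional on the set of copies of $x$. Using $\pi'$ after every copy is deniable, so
\[
\int\phi_u\,d\pi^m\ge\int\phi_u\,d\pi'-\frac{n\|u\|}{mp}\qquad\text{for all }u\in\mathcal U.
\]
Let $\pi$ be a weak limit point of $(\pi^m)$. It is concentrated on $K^D$ and has mean $\nu$. The two inequalities in \eqref{eq:common} are equivalent, because $\pi$ and $\pi'$ have the same mean. Lemma~\ref{lem:test} gives one of them when $\mu\cdot r\ne0$. The remaining case follows by adding a small constant to $r$ and taking a limit.

By scaling, the claim also holds for any nonzero $\nu\in K^D$ not proportional to $\mu$, with finite measures in place of distributions.

\medskip\noindent\textbf{Step 3: two returns suffice on a three-state face.}
Let $n\ge4$. Fix a full-support prior and an interior state $i$, and let $W$ be the set of nonnegative vectors supported in $\{1,i,n\}$. We claim that there are $r',r''\in\Sigma_\mu$ with
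\begin{equation}\label{eq:two}
\max_{r\in\Sigma_\mu}w\cdot r=\max\{w\cdot r',\,w\cdot r''\}\qquad\text{for all }w\in W.
\end{equation}

Write $\bar w=(w_i,w_n)$ and $H(\bar w)=\max_{r\in\Sigma_\mu}(w_ir_i+w_nr_n)$. A vector $w\in W$ lies in $K^D$ if and only if $w_1\ge H(\bar w)$. Also $H\ge0$ on $\R^2_+$, since $\Sigma_\mu$ contains a positive multiple of $\mu_1\one-e_1$.

Let $C$ be the compact convex set of beliefs in $W\cap K^D$. It contains $e_1$ and other points. Almost every linear functional has a unique maximizer on $C$, so we can choose a strictly increasing $\rho$ with a unique maximizer $v$. Its unique minimizer is $e_1$, and $v\ne e_1$.

For nonzero $\nu\in W\cap K^D$, the measure $\pi$ from Step~2 and every splitting $\pi'$ are concentrated on $C$. Apply the first inequality in \eqref{eq:common} to $r=\rho-(\rho\cdot v-\epsilon)\one$ and the second to $r=\rho-(\rho_1+\epsilon)\one$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Dominated convergence gives
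\begin{equation}\label{eq:atoms}
\pi(\{v\})\ge\pi'(\{v\}),\qquad\pi(\{e_1\})\ge\pi'(\{e_1\}).
\end{equation}

Now take any $\bar w\in\R^2_+$ and $t>0$. Complete $\bar w$ to $w\in W$ by setting $w_1=H(\bar w)$. Let $\nu=w+tv$ and $\theta=\nu_1-H(\bar\nu)\ge0$. Both $\nu-tv$ and $\nu-\theta e_1$ lie in $K^D$, so \eqref{eq:atoms} gives $\pi(\{v\})\ge t$ and $\pi(\{e_1\})\ge\theta$. Removing both masses from $\pi$ shows that
\[
w-\theta e_1=\nu-tv-\theta e_1\in K^D .
\]
Since $w_1=H(\bar w)$, this forces $\theta=0$. That is,
\[
H(\bar w+t\bar v)=H(\bar w)+tv_1 .
\]
Taking $\bar w$ on either axis shows that $H$ is linear on each of the at most two sectors into which $\bar v\ne0$ divides $\R^2_+$. A return that attains $H$ at an interior point of a sector then attains it on the whole sector. This proves \eqref{eq:two}.

\medskip\noindent\textbf{Step 4: lower boundaries are affine.}
Let $i\ne j$ be interior, and let $\mu$ be supported in $\{1,i,n\}$ with $\mu_1,\mu_n>0$. Define
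\[
B_{ij}(\mu)=\operatorname{conv}\{(r_i,r_j):r\in\Sigma_\mu\}.
\]
We claim that its lower boundary, the least second coordinate as a function of the first, is affine.

Choose full-support priors $\mu^m\to\mu$ with $\mu^m_j/\mu^m_i\to0$ and $\mu^m_k/\mu^m_j\to0$ for all $k\notin\{1,i,j,n\}$. Along a subsequence, the two returns in \eqref{eq:two} converge to some $r',r''\in\Sigma_\mu$. Fix $s\in\R$ and put
\[
w^m=se_i+\frac{\mu^m_1e_1+\mu^m_ie_i+\mu^m_ne_n}{\mu^m_j}.
\]
Then $w^m\in W$ for large $m$. Since $\mu^m\cdot r=0$ on $\Sigma_{\mu^m}$, we have $w^m\cdot r=sr_i-r_j+o(1)$ uniformly on that set. Passing to the limit in \eqref{eq:two}, using Step~1, gives
\[
\max_{r\in\Sigma_\mu}(sr_i-r_j)=\max\{sr'_i-r'_j,\ sr''_i-r''_j\}\qquad\text{for all }s\in\R.
\]
The left side is the convex conjugate of the lower boundary. Hence that boundary is the segment joining $(r'_i,r'_j)$ and $(r''_i,r''_j)$.

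\medskip\noindent\textbf{Step 5: the step returns belong to $R$.}
Define
\[
\beta_k=\max_{r\in\Sigma}(-r_k)\ \text{ for }k<n,\qquad \alpha_k=\max_{r\in\Sigma}r_k\ \text{ for }k>1,
\]
and set $\beta_n=\beta_{n-1}$ and $\alpha_1=\alpha_2$. All are at least one, because $R$ contains the increasing vectors, and $\beta_1=\alpha_n=1$.

For $\mu=(e_1+e_n)/2$, we have $\Sigma_\mu=\Sigma$. Let $i<j$ be interior. By Step~4 and its mirror image, both the lower and the upper boundary of $B_{ij}(\mu)$ are affine. Every extreme point therefore has first coordinate $-\beta_i$ or $\alpha_i$. Exchanging $i$ and $j$ shows that its second coordinate is $-\beta_j$ or $\alpha_j$. Extreme points come from elements of $\Sigma$, so single crossing excludes $(\alpha_i,-\beta_j)$. The set is two-dimensional, since it contains $(-1,-1)$, $(-1,1)$ and $(1,1)$. It is thus the triangle with vertices
\[
(-\beta_i,-\beta_j),\qquad(-\beta_i,\alpha_j),\qquad(\alpha_i,\alpha_j),
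\]
and each vertex is attained in $\Sigma$.

It follows that for $r\in\Sigma$, the numbers $\tau_k=(r_k+\beta_k)/(\alpha_k+\beta_k)\in[0,1]$ are increasing over interior $k$. For each $k\in\{2,\dots,n\}$, some $r\in\Sigma$ has $\tau_{k-1}=0$ (if $k>2$) and $\tau_k=1$ (if $k<n$). This uses the middle vertex when both conditions apply, and the definition of the weights otherwise. Such an $r$ must equal $\sigma^k$. This proves Definition~\ref{def:WID}(ii).

\medskip\noindent\textbf{Step 6: weighted returns are increasing.}
Let $i<j$ be interior, and let $\mu$ have support $\{1,i,n\}$. The map $T_\mu$ leaves losses unchanged. So the first coordinate on $B_{ij}(\mu)$ ranges over $[-\beta_i,\eta]$ for some $\eta>0$, and the second is at least $-\beta_j$. The equation $\mu\cdot r=0$ gives $\eta\le\mu_1/\mu_i$. By single crossing, the second coordinate is positive where the first equals $\eta$. Since the lower boundary is affine,
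\[
r_j\ge-\beta_j\,\frac{\eta-r_i}{\eta+\beta_i}\qquad\text{for all }r\in\Sigma_\mu.
\]
Take $r\in\Sigma$ with $r_j<0$, and hence $r_i<0$. Apply the inequality to $T_\mu(r)$, which has the same entries at $i$ and $j$, and let $\mu_1/\mu_i\to0$. This gives $r_j/\beta_j\ge r_i/\beta_i$. For $i=1$, the same inequality holds by the definition of $\beta_j$.

Thus $r^-/\beta$ is decreasing for every $r\in\Sigma$. Applying this to $(-1,\dots,-1,1)$ shows that $\beta$ is increasing. By symmetry, $r^+/\alpha$ is increasing and $\alpha$ is decreasing. Every element of $R^*$ is obtained from an element of $\Sigma$ by rescaling gains and losses, so Definition~\ref{def:WID}(i) holds. \qed

\subsection{Proof of Corollary \ref{cor:examples}}

A vector lies in $R^{\mathrm{adj}}_\kappa$ if and only if $r_{k+1}\ge\min\{\kappa r_k,r_k/\kappa\}$ for all $k<n$. Definition~\ref{def:WID} then holds with $\alpha_k=\kappa^{-k}$ and $\beta_k=\kappa^k$.

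Suppose $R^{\mathrm{all}}_\kappa$ satisfied Definition~\ref{def:WID} with $n\ge4$. It contains $(-1,-\kappa,1,\dots,1)$ and $(-1,-1,-\kappa,1,\dots,1)$, so part (i) gives $\beta_3\ge\kappa\beta_2\ge\kappa^2\beta_1$. But $\sigma^4\in R^{\mathrm{all}}_\kappa$ requires $\beta_3\le\kappa\beta_1$. This is impossible for $\kappa>1$. \qed

\section{Proof for Section \ref{sec:discussion}}

\begin{proof}[Proof of Proposition \ref{prop:coarse}]
For $h\in\SPD$, let $q^y=h(d,y|\cdot)$. Secrecy gives $h(i,y|\cdot)=g(y)\one-q^y$, where $g(y)$ is the probability of $y$. Let $s_k$ be the probability, in state $k$, that the state is revealed.

By Proposition~\ref{prop:PD}, $q^y_1\ge q^y_3$ for all $y$, state~1 can be revealed only after $d$, and state~3 only after $i$. If $(d,y)$ reveals state~1, then $q^y=(t,0,0)$. If $(i,y)$ reveals state~3, then $q^y=(g(y),g(y),g(y)-t)$. No $y$ does both, and in either case the contribution to $s_1+s_3$ is $t=q^y_1-q^y_3$. Hence
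\[
s_1+s_3\le\sum_y(q^y_1-q^y_3)=0.4.
\]

The structure with $g=(0.3,0.7)$, $q^1=(0.3,0,0)$ and $q^2=(0.4,0.5,0.3)$ lies in $\SPD$ and has $s_1=0.3$. By symmetry, $s_3=0.3$ is also feasible. Given any two structures, the receiver that Lemma~\ref{lem:test} associates with the return $(-1,M,M)$ values each at $s_1/3$ once $M$ is large. A greatest element would therefore have $s_1\ge0.3$, and likewise $s_3\ge0.3$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Antic et al.(2025)]{antic}
Antic, N., A. Chakraborty, and R. Harbaugh (2025). Subversive conversations. \emph{Journal of Political Economy} 133.

\bibitem[Athey and Levin(2018)]{athey}
Athey, S. and J. Levin (2018). The value of information in monotone decision problems. \emph{Research in Economics} 72.

\bibitem[Beiglb\"ock and Juillet(2021)]{bj}
Beiglb\"ock, M. and N. Juillet (2021). Shadow couplings. \emph{Transactions of the American Mathematical Society} 374. arXiv:1609.03340.

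\bibitem[Cavounidis et al.(2026)]{cfg}
Cavounidis, C., M. Furlan, and A. Georgiadis-Harris (2026). If you know you know. arXiv:2506.12416, version of December 2026.

\bibitem[Chassang and Padr\'o i Miquel(2019)]{chassang}
Chassang, S. and G. Padr\'o i Miquel (2019). Crime, intimidation, and whistleblowing: A theory of inference from unverifiable reports. \emph{Review of Economic Studies} 86.

\bibitem[Cheng, Kim and Tam(2026)]{ckt}
Cheng, X., Y. Kim, and M. P. H. Tam (2026). Secret communication with plausible deniability. arXiv:2605.09029.

\bibitem[He et al.(2026)]{he}
He, K., F. Sandomirskiy, and O. Tamuz (2026). Private private information. \emph{Journal of Political Economy}.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.

\bibitem[Lehmann(1988)]{lehmann}
Lehmann, E. L. (1988). Comparing location experiments. \emph{Annals of Statistics} 16.

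\bibitem[Lov\'asz(1983)]{lovasz}
Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer.

\bibitem[Shannon(1949)]{shannon}
Shannon, C. E. (1949). Communication theory of secrecy systems. \emph{Bell System Technical Journal} 28.

\bibitem[Stanley and Pitman(2002)]{stanley}
Stanley, R. P. and J. Pitman (2002). A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. \emph{Discrete and Computational Geometry} 27.

\bibitem[Starr(1969)]{starr}
Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37.

\bibitem[Strack and Yang(2024)]{strack}
Strack, P. and K. H. Yang (2024). Privacy-preserving signals. \emph{Econometrica} 92.

\bibitem[Yang and Zentefis(2024)]{yang}
Yang, K. H. and A. K. Zentefis (2024). Monotone function intervals: Theory and applications. \emph{American Economic Review} 114.

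\end{thebibliography}
\end{document}
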